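# OPTIMAL LOWER BOUNDS FOR EXPLICIT ALGORITHMS FOR FIXED POINTS OF PSEUDOCONTRACTIONS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider iterations $x_{n+1}=a_nx_n+b_nTx_n$ which start at the origin and remain in the bounded closed convex domain of a Lipschitz pseudocontraction $T$. For each $L>1$ and each $N$, we construct an $L$-Lipschitz pseudocontraction on a subset of the unit ball of $\ell^2$ for which no choice of real coefficients, even one made with full knowledge of $T$, brings $\|x_N-Tx_N\|$ below $c_L/\sqrt N$. This order is attained. For a fixed mapping, the best residual is always $o(N^{-1/2})$, and this cannot be improved either.

*Key words and phrases*: Explicit algorithm, Lower bound, Pseudocontraction, Minimum-norm fixed point, Halpern iteration.

## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space with $0\in C$, and let $T:C\to C$ be a Lipschitz pseudocontraction. Chidume and Mutangadura [1] found such a mapping of the unit disc on which Mann's method [2] fails for every admissible sequence of parameters. One remedy, going back to Halpern [3], is to pull the iterates towards the origin. Yao, Colao, Marino and Xu [4] proved that an implicit algorithm of this kind converges to the minimum-norm fixed point. They also examined the explicit algorithms

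$$x_{n+1}=\beta_nx_n+(1-\alpha_n-\beta_n)Tx_n \tag{1.1}$$

and

$$y_n=P_C[(1-\alpha_n)x_n],\qquad x_{n+1}=(1-\delta_n)x_n+\delta_n\gamma_ny_n+\delta_n(1-\gamma_n)Ty_n. \tag{1.2}$$

They used (1.2) for strict pseudocontractions, and showed by the mapping of [1] that both algorithms can fail for Lipschitz pseudocontractions [4, Example 3.6].

That example concerns particular parameters. With small steps, explicit algorithms of this type do converge [5, 6, 7]. The remaining question is how well they can do with the best parameters for the given mapping. Call $x_0,\dots,x_N$ an *orbit* of $T$ if

$$x_0=0,\qquad x_{n+1}=a_nx_n+b_nTx_n\in C,\qquad a_n,b_n\in\mathbb R, \tag{1.3}$$

and put

$$\mathcal R_N(T)=\inf\{\|x_N-Tx_N\|:\ x_0,\dots,x_N\text{ is an orbit of }T\}.$$

The infimum is taken after $T$ has been fixed. A lower bound for $\mathcal R_N(T)$ therefore applies to prescribed, adaptive and random coefficients, and to line searches within $C$.

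For strict pseudocontractions on bounded sets, $\mathcal R_N(T)=O(1/N)$ by the estimate of Sabach and Shtern [8]. For Lipschitz monotone operators, (1.1) is known as the anchored gradient method. Ryu, Yuan and Yin [9] obtained residual exponents arbitrarily close to $1/2$, and Surina et al. [10] reached $O(N^{-1/2})$; see also [11, 12]. Anchored extragradient steps, which are not of the form (1.3), give the order $1/N$, and this is optimal among first-order methods [13]. The closest lower bound of order $N^{-1/2}$ is that of Golowich et al. [14]. It uses affine examples and concerns methods whose coefficients are fixed in advance and independent of $n$. We know of no earlier lower bound better than $1/N$ for coefficients that may depend on $T$.

We prove two results, for every $L>1$.

* Over all $L$-Lipschitz pseudocontractive self-mappings of closed convex subsets of the unit ball of $\ell^2$ containing $0$,
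$$\frac{c_L}{\sqrt N}\le\sup_T\mathcal R_N(T)\le\frac{KL}{\sqrt N}. \tag{1.4}$$
The new part is the lower bound. It comes from strong pseudocontractions with constant $1-\mu/8$, for small $\mu$, which satisfy $\mathcal R_N(T)\ge K_L^{-1}\mu e^{-K_L\mu^2N}$ for all $N$.
* Each fixed $L$-Lipschitz pseudocontraction of a bounded $C$ has $\mathcal R_N(T)=o(N^{-1/2})$, and no particular sequence that is $o(N^{-1/2})$ bounds the rate for all of them.

Section 2 contains two lemmas. Section 3 gives the construction and the lower bounds, and Section 4 gives the matching upper bounds.

The following notation is used:

* $u_+=\max\{u,0\}$ and $u_-=\max\{-u,0\}$;
* $P_\rho$ is the metric projection onto the closed ball of radius $\rho$ about $0$;
* a superscript $+$ marks the value of a quantity after one step.

## 2. Preliminaries

A mapping $T:C\to C$ is

* a *pseudocontraction* if $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$ for $x,y\in C$;
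* a *strong pseudocontraction with constant* $k<1$ if $\langle Tx-Ty,x-y\rangle\le k\|x-y\|^2$ for $x,y\in C$.

Since an orbit may stand still, $\mathcal R_N(T)$ is nonincreasing in $N$.

Algorithm (1.1), started at $0$, generates an orbit. In (1.2), with parameters in $[0,1]$, the projection is inactive because $0\in C$. If $x_0=0$ and all $\alpha_n<1$, then $y_0,\dots,y_{N-1},x_N$ is an orbit. Thus $\|x_N-Tx_N\|\ge\mathcal R_N(T)$, and by continuity this remains true when some $\alpha_n=1$.

The first lemma is standard. It follows by applying the theory of nonexpansive mappings [15] to $(2I-T)^{-1}$, as in the proof of [4, Theorem 3.3].

**Lemma 2.1.** *Let $T$ be a continuous pseudocontractive self-mapping of a nonempty bounded closed convex set in a Hilbert space. Then $Fix(T)$ is nonempty, closed and convex. If $\|u_n-Tu_n\|\to0$, then every weak cluster point of $(u_n)$ lies in $Fix(T)$.*

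Let $E$ be the space of square summable complex sequences $v=(v^0,v^1,\dots)$, regarded as a real Hilbert space. Let $S$ be the right shift on $E$, and put

$$f=(1,1,0,0,\dots),\qquad B=4\cdot10^6.$$

The second lemma says that a vector which has been shifted far enough cannot be cancelled by rotating it and adding multiples of $f$. The use of the form $Q$ in its proof is modelled on the Dirichlet quotient argument for backward uniqueness of parabolic equations.

**Lemma 2.2.** *Let $v_0=0$, and suppose that each step $v_n\mapsto v_{n+1}$ is of one of three types:*

* *an injection: $v_{n+1}=\lambda_n(v_n+c_nf)$, with $\lambda_n>0$ and $c_n\ge0$;*
* *a shift: $v_{n+1}=\lambda_n(v_n+p_nSv_n)$, with $\lambda_n>0$ and $0\le p_n\le1/10$;*
* *a rotation: $v_{n+1}=\lambda_nv_n$, with $\lambda_n\in\mathbb C\setminus\{0\}$.*

*Put $p_n=0$ at injections and rotations. Assume that the $p_n$ between any injection and any later rotation have sum at least $B$. Then, for $m\le n$,*

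$$\|v_n\|\ge\frac12\exp\Big(-6\sum_{k=m}^{n-1}p_k\Big)\Big(\prod_{k=m}^{n-1}|\lambda_k|\Big)\|v_m\|. \tag{2.1}$$

*Proof.* Dividing $v_n$ by $\prod_{k<n}|\lambda_k|$ and rescaling the $c_n$, we may assume that all $|\lambda_n|=1$. Write $\hat v(\xi)=\sum_kv^ke^{ik\xi}$ and define

$$Q(v)=\frac1{2\pi}\int_0^{2\pi}(4\cos\xi-1)|\hat v(\xi)|^2\,d\xi,\qquad |v|_*=\max_{k\le2}16^{-k}|v^k|,$$

$$u(v)=528\max_{k\le2}16^{-k}(\operatorname{Re}v^k)_-,\qquad \Phi(v)=(u(v)-\operatorname{Re}v^0)_+^2+u(v)^2.$$

Then $Q(v)\le3\|v\|^2$ and $6\Phi(v)\le6(529^2+528^2)|v|_*^2\le B|v|_*^2$.

*Injections.* The derivatives of $Q$ and $\|\cdot\|^2$ in the direction $f$ are $2\operatorname{Re}(v^0+v^1+2v^2)$ and $2\operatorname{Re}(v^0+v^1)$. Both are at least $2(\operatorname{Re}v^0-u(v))$, and $u$ does not increase in this direction. Put $d=u(v)-\operatorname{Re}v^0$. On passing from $v$ to $v+cf$, the increments of $Q$ and $\|\cdot\|^2$ are at least $(d-c)_+^2-d_+^2$, while that of $\Phi$ is at most this number. Hence

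$$\Delta Q\ge\Delta\Phi,\qquad\Delta\|v\|^2\ge\Delta\Phi,\qquad\Delta\Phi\le0. \tag{2.2}$$

*Shifts.* Let $v^+=v+pSv$. The coordinate $v^0$ is unchanged, and $u$ and $|\cdot|_*$ grow by a factor of at most $1+p/16$. Since $u\le\sqrt\Phi$, the quantity $\sqrt\Phi$ grows by a factor of at most $1+\sqrt2p/16$. Therefore

$$\Phi(v^+)\le(1+p/4)\Phi(v),\qquad|v^+|_*^2\le(1+p/4)|v|_*^2. \tag{2.3}$$

The Fourier coefficients of $(4\cos\xi-1)\hat v$ at $-1,0,1$ are $2v^0$, $2v^1-v^0$ and $2v^2-v^1+2v^0$. It follows that its normalized $L^2$ norm is at least $2|v|_*$. Moreover,

$$|1+pe^{i\xi}|^2=1+\tfrac p2+p^2+\tfrac p2(4\cos\xi-1).$$

Consequently, if $Q(v)\ge0$, then

$$Q(v^+)\ge(1+p/2)Q(v)+2p|v|_*^2. \tag{2.4}$$

By (2.3) and (2.4), for $\tau\ge0$,

$$Q(v)\ge\tau|v|_*^2\quad\Longrightarrow\quad Q(v^+)\ge(\tau+p)|v^+|_*^2. \tag{2.5}$$

*An invariant.* We show by induction that $Q(v_n)\ge6\Phi(v_n)$. Injections and shifts preserve this inequality by (2.2)–(2.4). Consider a rotation. If there was no earlier injection, the vector is $0$. Otherwise $Q\ge0$ just after the latest injection. Rotations preserve $Q$ and $|\cdot|_*$, so (2.5) and the hypothesis give $Q\ge B|\cdot|_*^2\ge6\Phi$ after the rotation under consideration.

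It follows that $W=\|v\|^2-\Phi(v)$ satisfies $\frac12\|v\|^2\le W\le\|v\|^2$ along the sequence. An injection does not decrease $W$. A shift gives

$$W^+\ge W-2p\|v\|^2-\tfrac p4\Phi\ge(1-5p)W\ge e^{-10p}W.$$

Now let $\tau=\sum_{k=m}^{n-1}p_k$. Among the steps from $m$ to $n$, take the maximal blocks which begin and end with an injection and contain no rotation. By the hypothesis there are at most $1+\tau/B$ of them. Across a block, $\|v\|^2$ is multiplied by at least $\frac12\prod e^{-10p_k}$, by the estimates for $W$. Every other step multiplies $\|v\|^2$ by at least $e^{-10p_k}$. Thus $\|v_n\|^2\ge2^{-1-\tau/B}e^{-10\tau}\|v_m\|^2$, which implies (2.1). ∎

## 3. A Pseudocontraction and Its Orbits

Fix $L>1$. In this section $K$ denotes positive constants which depend only on $L$ and may change from line to line. Put

$$\omega=\min\Big\{\frac12,\frac{L-1}2\Big\},\qquad\theta_*=\frac1{44B},\qquad\mu_0=\min\Big\{\omega,\frac{\theta_*}{16}\Big\}.$$

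For $0<\mu\le\mu_0$, let

$$\varepsilon=\mu/42,\qquad\sigma_j=\tfrac12\,8^{-j},\qquad\theta_j=\mu/\sigma_j\qquad(j\ge0).$$

Let $J\ge1$ be the largest index with $\theta_J\le\theta_*$, so that $\theta_J>\theta_*/8$. In the Hilbert space $H=\mathbb R^2\times E^J$, consider the closed convex set

$$C=\{(t,s,z):\ 0\le s\le t\le1,\ \|z\|\le2\varepsilon s\},\qquad z=(z_1,\dots,z_J).$$

For $x=(t,s,z)\in C$, put $\sigma=s/t$ (with $\sigma=0$ if $s=0$), $r_j=\sigma/\sigma_j$ and $\bar z=P_{\varepsilon s}z$. With the cutoff functions

$$\chi(r)=\min\{1,(r-1)_+,(4-r)_+\},\qquad\psi(r)=\min\{1,(r-7)_+\},$$

define $F=(F_1,\dots,F_J)$ and $T$ by

$$F_j(x)=\bar z_j+\varepsilon\mu t\,\chi(r_j)f+4B\theta_j\,\chi(r_j-3)(S-I)\bar z_j+i\omega\,\psi(r_j)z_j, \tag{3.1}$$

$$Tx=\frac1{1+\mu}\big(t+\mu,\ s+\mu t,\ F(x)\big). \tag{3.2}$$

Thus component $j$ is idle for $r_j\le1$, receives injections for $1<r_j<4$, is shifted for $4<r_j<7$, and is rotated for $r_j>7$. It rotates at full speed once $r_j\ge8$, that is, once $\sigma\ge\sigma_{j-1}$.

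The combination $\bar z+i\omega z$ of a radial truncation and a rotation is adapted from [1]. It makes $z$ hard to reduce, but alone it has no effect on an orbit with $z=0$. The injections force $z$ away from $0$ as $\sigma$ grows, and the shifts prevent the algorithm from cancelling them. The algorithm can damp component $j$ by taking long steps before that component starts to rotate. However, such steps amplify component $j+1$, which is already rotating.

**Lemma 3.1.** *The mapping $T$ sends $C$ into $C$, is $(1+\omega+\mu/3)$-Lipschitz, and is a strong pseudocontraction with constant $1-\mu/4$.*

*Proof.* Since $4B\theta_j\le1/11$, the first and third terms of (3.1) form a convex combination of $\bar z_j$ and $S\bar z_j$. At most one component receives an injection. Hence

$$\|F(x)\|\le\varepsilon s+\sqrt2\,\varepsilon\mu t+2\omega\varepsilon s\le2\varepsilon(s+\mu t),$$

and $Tx\in C$.

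Write $y=(t,s)$. For fixed $y$, the mapping $F(y,\cdot)$ is the sum of a nonexpansive mapping and a skew linear operator of norm at most $\omega$. It is therefore pseudocontractive and $(1+\omega)$-Lipschitz.

Let $x=(y,z)$ and $x'=(y',z')$ lie in $C$, with $s\le s'$. The segment from $(y,z)$ to $(y',z)$ lies in $C$. We claim that

$$\|F(y,z)-F(y',z)\|\le14\varepsilon|y-y'|. \tag{3.3}$$

An injection term is nonzero only if $\mu t\le\theta_*s$. Thus $\|F\|\le3\varepsilon s$, and $F$ is continuous where $s=0$. Where $s>0$, we differentiate along the segment.

* The variation of $\bar z$ contributes at most $\varepsilon$, and so does that of the factor $t$.
* At almost every point at most one cutoff has a nonzero derivative. For its index $j$ we have $r_j\le8$, whence $|\nabla r_j|\le\sqrt2\,r_j/s\le12/s$. The vector multiplying that cutoff has norm at most $\varepsilon s$, so it contributes at most $12\varepsilon$.

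This proves (3.3). It follows that

$$(1+\mu)\langle Tx-Tx',x-x'\rangle\le(1+\mu/2+7\varepsilon)\|x-x'\|^2,$$

$$(1+\mu)\|Tx-Tx'\|\le(1+\omega+\mu+14\varepsilon)\|x-x'\|.$$

Since $\varepsilon=\mu/42$, the assertions follow. ∎

The next lemma is the main estimate.

**Lemma 3.2.** *Every orbit of $T$ with $a_n,b_n\ge0$ satisfies $\|x_N-Tx_N\|\ge K^{-1}\mu e^{-K\mu^2N}$.*

*Proof.* We have

$$(1+\mu)(x-Tx)=\big(\mu(t-1),\ \mu(s-t),\ (1+\mu)z-F(x)\big).$$

If $s<1/2$ at $x_N$, the first two coordinates give a residual of at least $\mu/4$. So assume that $s\ge1/2$ at $x_N$. There $\sigma\ge\sigma_0$ and $F=\bar z+i\omega z$.

For $s>0$ put $w=\bar z/(\varepsilon s)$, so that $\|w\|\le1$, and write $w(n)$ for its value at $x_n$. Since $\bar z$ is a real multiple of $z$, we get $\|x_N-Tx_N\|\ge\omega\varepsilon\|w(N)\|/4$. It suffices to prove

$$-\log\|w(N)\|\le K+K\mu^2N. \tag{3.4}$$

If $s=0$ at $x_n$, then $z=0$ and $\sigma\le\mu$ at $x_{n+1}$. We discard all terms up to and including the last one with $s=0$. The remaining sequence starts with $w=0$ and $\sigma\le\mu<\sigma_J$, and it has $s>0$ throughout.

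*Step 1: the recursion for $w$.* Each step can be written as

$$x^+=\Lambda\big[(1-h)x+h(t+\mu,\ s+\mu t,\ F(x))\big],\qquad\Lambda>0,\quad0\le h\le1.$$

Put $\theta=\mu/\sigma$. Then $s^+=\Lambda s(1+h\theta)$ and $t^+\ge\Lambda t$, so

$$r_j^+\le r_j+h\theta_j. \tag{3.5}$$

Let $M=\max\{1,\|z\|/(\varepsilon s)\}$, $\nu=(1-h)M+h$ and $q=\omega hM/\nu$. Then $1\le\nu\le M\le2$ and $\omega h\le q\le1$. Substituting $z=\varepsilon sMw$ in (3.1) gives $z^+/(\varepsilon s^+)=\nu\tilde w/(1+h\theta)$, where

$$\tilde w_j=w_j+\frac{h\theta}\nu\chi(r_j)f+\frac{4Bh\theta_j}\nu\chi(r_j-3)(S-I)w_j+iq\,\psi(r_j)w_j. \tag{3.6}$$

Therefore

$$w^+=\lambda\tilde w,\qquad\lambda^{-1}=\max\Big\{\frac{1+h\theta}\nu,\ \|\tilde w\|\Big\}\le\max\{1+h\theta,\|\tilde w\|\}. \tag{3.7}$$

*Step 2: Lemma 2.2 applies to every component.* Suppose that $r_j$ passes from below $d$ to above $d+1$. Take the first subsequent time above $d+1$ and the last time below $d$ before it. By (3.5) and $\theta_j\le1/2$, there is a run of consecutive steps between them, all starting with $r_j\in[d,d+1]$, over which

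$$\theta_j\sum h\ge1/2. \tag{3.8}$$

By (3.6), a step of $w_j$ is an injection if $1<r_j<4$ and a rotation if $r_j>7$. In all other cases it is the shift

$$w_j^+=\lambda(1-\beta)(w_j+pSw_j),\qquad\beta=\frac{4Bh\theta_j}\nu\chi(r_j-3)\le\frac1{11},\qquad p=\frac\beta{1-\beta}\le\frac1{10}.$$

We always have $\beta\le p\le Kh\theta_j$, and $p\ge2Bh\theta_j$ when $r_j\in[5,6]$. So (3.8) with $d=5$ verifies the hypothesis of Lemma 2.2.

*Step 3: lower bounds for $\lambda$.* Fix $j\in\{0,\dots,J\}$ and consider a step starting with $\sigma\ge\sigma_j$, so that $\theta\le\theta_j$. Put $g=\sqrt{1+q^2}$ and $\kappa=2\theta_j^2/\omega^2$. Since $h\le q/\omega$, the Cauchy–Schwarz inequality gives $(a+\sqrt2h\theta)^2\le g^2(a^2+\kappa)$ for $a\ge0$. At most one component receives an injection, and the others satisfy $\|\tilde w_k\|\le g\|w_k\|$. Hence, for every set $\mathcal I$ of components,

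$$\|\tilde w_{\mathcal I}\|^2\le g^2(\|w_{\mathcal I}\|^2+\kappa),\qquad(1+h\theta)^2\le g^2(1+\kappa). \tag{3.9}$$

Write $Z_k=\|(w_k,\dots,w_J)\|$ and $Z_{J+1}=0$. All components with index greater than $j$ rotate at full speed. By (3.7) and (3.9),

$$Z_{j+1}^+=\lambda gZ_{j+1}\ge e^{-K\theta_j^2}Z_{j+1}\qquad\text{whenever }\sigma\ge\sigma_j. \tag{3.10}$$

Now suppose that $j\ge1$ and $Z_j\le1/2$, and put $D=(1-Z_j^2)^{1/2}$. We claim that

$$\lambda g\ge e^{-K\theta_j^2}\,D^+/D\qquad\text{if }\sigma\ge\sigma_{j-1}, \tag{3.11}$$

$$\lambda\ge e^{-Kh\theta_j}\,D^+/D\qquad\text{if }\sigma_j\le\sigma<\sigma_{j-1}. \tag{3.12}$$

Indeed, with $\tilde Z=\|(\tilde w_j,\dots,\tilde w_J)\|$, formula (3.7) gives

$$(D^+/\lambda)^2=\lambda^{-2}-\tilde Z^2\le\max\Big\{(1+h\theta)^2-\tilde Z^2,\ \sum_{k<j}\|\tilde w_k\|^2\Big\}.$$

Note that $\sum_{k<j}\|w_k\|^2\le D^2$. In the first case $\tilde Z=gZ_j$, and (3.9) bounds the maximum by $g^2(D^2+\kappa)$. In the second case $\tilde w_k=w_k$ for $k<j$, and (3.6) gives $\tilde Z^2\ge Z_j^2-Kh\theta_j$. The maximum is then at most $D^2+Kh\theta_j$. Since $D^2\ge3/4$, both claims follow.

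*Step 4: $Z_j$ must become large.* For $0\le j\le J$, let $n_j$ be the least index such that $\sigma\ge\sigma_j$ at all times from $n_j$ to $N$. Fix $j\ge1$. By (3.5), $r_j<2$ at time $n_j$, whereas $r_j\ge8$ at time $n_{j-1}$. We claim that, for some $\eta\in(0,1/2]$ depending only on $L$,

$$\max_{n_j\le n\le n_{j-1}}Z_j(n)\ge\eta. \tag{3.13}$$

Suppose not. Apply (3.8) with $d=2$, and shorten the run so that $1/2\le\theta_j\sum h\le1$. On this run,

$$w_j^+=\lambda(w_j+cf),\qquad c\ge h\theta_j/6.$$

By (3.12), the product of the $\lambda$ over any subinterval of the run is at least $1/K$.

Each $\lambda$ on the run is also at most $e^{2h\theta_j}$. Indeed, if $M=1$, then $\nu=1$ and $\lambda\le1$. If $M>1$, then $\|w\|=1$ and $\lambda^{-1}\ge\|\tilde w\|\ge1-\sqrt2h\theta_j$.

Consequently, the final value of $w_j$ equals $A$ times its initial value plus $c_*f$, where $0<A\le e^2$ and $c_*\ge1/K$. This gives $(1+e^2)\eta\ge1/K$, with $K$ independent of $\eta$. For small $\eta$ this is a contradiction.

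*Step 5: a recursion over the components.* Put $d_j=-\log Z_j(n_{j-1})\ge0$ and $\gamma=1/128$. We prove, for $j=J,J-1,\dots,1$ in turn, that

$$d_j\le\gamma d_{j+1}+K+KN\theta_j^2,\qquad\text{where }d_{J+1}:=0. \tag{3.14}$$

Let $m$ be the last time in $[n_j,n_{j-1}]$ at which $Z_j\ge\eta$. If $m=n_{j-1}$, then (3.14) holds. Otherwise, the step starting at $m$ has $\lambda\ge1/2$. By (2.1) for that step and the equality in (3.10), we get $Z_j(m+1)\ge\eta/10$.

If $Z_{j+1}(m+1)\ge\eta/20$, then (3.10) implies (3.14). We may therefore assume that $\|w_j(m+1)\|\ge\eta/20$.

Estimates (3.11) and (3.12) apply to all steps from time $m+1$ to time $n_{j-1}$, and the factors $D^+/D$ telescope to at least $\sqrt3/2$. Let $\sum'$ denote summation over those of these steps which start with $\sigma<\sigma_{j-1}$. At the other steps, component $j$ is multiplied by a scalar of modulus $\lambda g$. Lemma 2.2 and Step 2 thus yield

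$$\log\|w_j(n_{j-1})\|\ge-K-KN\theta_j^2-K\theta_j{\sum}'h. \tag{3.15}$$

For $j=J$ this proves (3.14), because $\sum'h\le N$ and $\theta_J>\theta_*/8$.

For $j<J$, use (3.10) from $n_j$ to $m+1$, and use (3.11) and (3.12) afterwards. Since $\log g\ge\omega^2h^2/4$, we obtain

$$\log Z_{j+1}(n_{j-1})\ge-d_{j+1}-K-KN\theta_j^2-K\theta_j{\sum}'h+\frac{\omega^2}4{\sum}'h^2. \tag{3.16}$$

The left sides of (3.15) and (3.16) are both at most $-d_j$. Averaging with weights $1-\gamma$ and $\gamma$ gives

$$d_j\le\gamma d_{j+1}+K+KN\theta_j^2+{\sum}'\Big(K\theta_jh-\frac{\gamma\omega^2}4h^2\Big).$$

Each summand is at most $K^2\theta_j^2/(\gamma\omega^2)$. This proves (3.14), with a constant independent of $j$.

Finally, $\theta_j^2=4\cdot64^j\mu^2$ and $64\gamma=1/2$. Iterating (3.14) gives

$$d_1\le K\sum_{j=1}^J\gamma^{j-1}(1+N\theta_j^2)\le K+K\mu^2N.$$

Applying (3.10) with $j=0$ from time $n_0$ to time $N$ proves (3.4). ∎

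To pass to arbitrary real coefficients, we attach extra coordinates which record where $T$ has been evaluated.

**Theorem 3.3.** *For every $L>1$ there are $K,\mu_0>0$ with the following property. For each $\mu\in(0,\mu_0]$ there are a closed convex subset $\hat C$ of the unit ball of $\ell^2$, containing $0$, and an $L$-Lipschitz strong pseudocontraction $\hat T:\hat C\to\hat C$ with constant $1-\mu/8$, such that*

$$\mathcal R_N(\hat T)\ge K^{-1}\mu\,e^{-K\mu^2N}\qquad\text{for all }N\ge0. \tag{3.17}$$

*In particular, for a given $N\ge1$, the choice $\mu=\mu_0/\sqrt N$ gives $\mathcal R_N(\hat T)\ge c_L/\sqrt N$ with $c_L>0$.*

*Proof.* Let $H,C,T$ be as above. Choose a countable base of the topology of $H\times\ell^2$ consisting of open balls, with centres $o_k$ and radii $\rho_k\le1$. Define

$$\varphi(\hat x)=\frac\mu8\Big(2^{-k}(\rho_k-\|\hat x-o_k\|)_+\Big)_{k\ge1},$$

$$\hat C=C\times\{v\in\ell^2:\ v\ge0,\ \|v\|\le1\},\qquad\hat T(x,v)=(Tx,\varphi(x,v)).$$

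The mapping $\varphi$ is $(\mu/8)$-Lipschitz and bounded in norm by $\mu/8$. By Lemma 3.1, $\hat T$ is an $L$-Lipschitz strong pseudocontraction of $\hat C$ with constant $1-\mu/8$.

Let $\hat x_n=(x_n,v_n)$, $0\le n\le N$, be an orbit of $\hat T$. Deleting a loop gives a shorter orbit with the same endpoint, and the right side of (3.17) decreases in $N$. So we may assume that the $\hat x_n$ are distinct. We can write

$$\hat x_n=\sum_{k<n}\pi_{n,k}\hat T\hat x_k,\qquad\pi_{n+1,n}=b_n,\qquad\pi_{n+1,k}=a_n\pi_{n,k}\quad(k<n).$$

For each $k$, some coordinate of $\varphi$ is positive at $\hat x_k$ and vanishes at the other points of the orbit. Since $v_n\ge0$, all $\pi_{n,k}$ are nonnegative. In particular $b_n\ge0$.

For $n\ge1$ we have $\hat x_n\ne0$, so some $\pi_{n,k}$ is positive, and hence $a_n\ge0$. We may take $a_0=0$. Lemma 3.2 now applies to $(x_n)$, and $\|\hat x_N-\hat T\hat x_N\|\ge\|x_N-Tx_N\|$.

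The set $\hat C$ lies in the ball of radius $2$. Scaling by $1/2$ and identifying $H\times\ell^2$ with $\ell^2$ finishes the proof. ∎

The examples for different $N$ can be combined into one mapping.

**Corollary 3.4.** *Let $L>1$ and let $(\rho_N)_{N\ge1}$ be positive. In each of the following cases there is an $L$-Lipschitz pseudocontractive self-mapping $T$ of a bounded closed convex subset of $\ell^2$ containing $0$ with the stated property.*

(i) *If $\rho_N=o(N^{-1/2})$, then $\limsup_N\mathcal R_N(T)/\rho_N=\infty$.*

(ii) *If $(\rho_N)$ is nonincreasing and $\sum\rho_N^2<\infty$, then $\mathcal R_N(T)\ge\rho_N$ for every $N\ge1$.*

*Proof.* Given integers $N_k\ge1$, Theorem 3.3 provides mappings $T_k:C_k\to C_k$ with $\mathcal R_{N_k}(T_k)\ge c_LN_k^{-1/2}$. Let $R_k>0$ satisfy $\sum R_k^2<\infty$. The product $\prod_kR_kC_k$ is bounded, closed and convex in the Hilbert direct sum. On it, $T(u_k)=(R_kT_k(u_k/R_k))$ is an $L$-Lipschitz pseudocontraction. Each component of an orbit of $T$ is a scaled orbit of $T_k$, so

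$$\mathcal R_{N_k}(T)\ge c_LR_kN_k^{-1/2}.$$

For (i), choose $N_k\uparrow\infty$ with $\sqrt{N_k}\,\rho_{N_k}\le4^{-k}$, and let $R_k=2^{-k}$.

For (ii), let $N_k=2^{k+1}$ and $R_k=\sqrt{N_k}\,\rho_{2^k}/c_L$ for $k\ge0$. Then $\sum R_k^2<\infty$ by Cauchy condensation. For $2^k\le N<2^{k+1}$ we get $\mathcal R_N(T)\ge\rho_{2^k}\ge\rho_N$. ∎

**Remark 3.5.** The order $\mu^2$ in the exponent of (3.17) is optimal. If $T$ is an $L$-Lipschitz strong pseudocontraction with constant $1-\delta$, where $0<\delta\le1\le L$, then the square of the Lipschitz constant of $(1-h)I+hT$, $0\le h\le1$, is at most

$$1-2h(1-h)\delta+h^2(L^2-1). \tag{3.18}$$

For $h=\delta/(2L^2)$, this is at most $1-\delta^2/(4L^2)$.

**Remark 3.6.** The examples must be nonlinear. If $T$ is an affine self-mapping of a bounded set $C\ni0$, then $x_n=(n+1)^{-1}\sum_{k=0}^nT^k0$ is an orbit, since $x_{n+1}=\frac{n+1}{n+2}Tx_n$. Its residual is $\|T^{n+1}0\|/(n+1)=O(1/n)$.

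**Remark 3.7.** In Theorem 3.3, it is the shape of the domain that rules out negative coefficients. For convex combinations, the lower bound also holds for a mapping on the whole space. Let $\bar y=(\bar t,\bar s)$ be the projection of $y$ onto the triangle $0\le s\le t\le1$, and replace $F(x)$ in (3.2) by $F(\bar y,P_{2\varepsilon\bar s}z)$.

This function is $17\varepsilon$-Lipschitz in $y$ and $(1+\omega)$-Lipschitz in $z$. Where $\|z\|>2\varepsilon\bar s$, its derivative in $z$ has norm at most $\frac12+\omega\le1$. Splitting segments at the sphere $\|z\|=2\varepsilon\bar s$ shows that it is pseudocontractive in $z$. The last estimates in the proof of Lemma 3.1 then show that the extension is an $L$-Lipschitz pseudocontraction of $H$.

Thus $A=I-T$ is monotone and $(1+L)$-Lipschitz on $H$. Every sequence

$$x_0=0,\qquad x_{n+1}=(1-\alpha_n)x_n-\tau_nAx_n,\qquad\alpha_n,\tau_n\ge0,\quad\alpha_n+\tau_n\le1,$$

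stays in $C$ and obeys Lemma 3.2. Within this range of parameters, no rule improves the order $N^{-1/2}$ of the anchored gradient method.

## 4. An Explicit Algorithm and Its Rate of Convergence

We now show that Theorem 3.3 and Corollary 3.4(i) are sharp. Given $N\ge1$ and $L\ge1$, put $h=1/(L\sqrt N)$ and define

$$x_0=0,\qquad x_{n+1}=\frac{(1-h)x_n+hTx_n}{1+\varepsilon_n},\qquad\varepsilon_n=\frac2{n+1}-\frac2{N+1}\qquad(0\le n\le N). \tag{4.1}$$

This is a case of (1.1), with iterates depending on $N$. The order in part (i) below is known [10, 11, 12], and its proof follows the method of [8]. Part (ii) uses the fact that $\varepsilon_N=0$.

**Theorem 4.1.** *Let $C\ni0$ be a closed convex subset of the ball of radius $R$ about $0$ in a Hilbert space, and let $T:C\to C$ be an $L$-Lipschitz pseudocontraction. Then algorithm (4.1) has the following properties.*

(i) *$\|x_N-Tx_N\|\le KLR/\sqrt N$, with an absolute constant $K$.*

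(ii) *For fixed $T$ and $N\to\infty$, the point $x_N$ converges strongly to the minimum-norm fixed point $x^*$ of $T$, and $\|x_N-Tx_N\|=o(N^{-1/2})$.*

*Proof.* By scaling, assume that $R=1$. In this proof $K$ denotes absolute constants. By (3.18) with $\delta=0$, the mapping $U=(1-h)I+hT$ is $\ell$-Lipschitz, where $\ell=(1+1/N)^{1/2}$. Put $\Pi_n=\prod_{k=1}^n\frac{1+\varepsilon_k}{\ell}$. Taking logarithms shows that

$$K^{-1}(n+1)^2\le\Pi_n\le K(n+1)^2\qquad(0\le n\le N).$$

With $v_n=x_{n+1}-x_n$ and $\delta_n=2/(n(n+1))$, we have

$$(1+\varepsilon_n)v_n-\delta_nx_n=Ux_n-Ux_{n-1}. \tag{4.2}$$

Hence $\Pi_n\|v_n\|\le\Pi_{n-1}\|v_{n-1}\|+K$, and so $\|v_n\|\le K/(n+1)$. Since

$$h(Tx_n-x_n)=v_n+\varepsilon_nx_{n+1}, \tag{4.3}$$

we obtain $\|x_n-Tx_n\|\le KL\sqrt N/(n+1)$. This proves (i).

For (ii), these estimates show that the residuals tend to zero uniformly for $N^{3/4}\le n\le N+1$. By Lemma 2.1 and the inequality $\langle x^*,x^*-u\rangle\le0$ for $u\in Fix(T)$,

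$$\zeta_N:=\max_{N^{3/4}\le n\le N+1}\langle x^*,x^*-x_n\rangle_+\longrightarrow0.$$

Taking squared norms in $(1+\varepsilon_n)(x_{n+1}-x^*)+\varepsilon_nx^*=Ux_n-Ux^*$ gives, for $N^{3/4}\le n\le N$,

$$\Pi_n^2\|x_{n+1}-x^*\|^2\le\Pi_{n-1}^2\|x_n-x^*\|^2+2\Pi_n^2\varepsilon_n\zeta_N.$$

Summation yields $\|x_n-x^*\|^2\le K(N^3/n^4+\zeta_N)$. Thus $x_n\to x^*$ uniformly for $m\le n\le N+1$, where $m=\lceil N^{7/8}\rceil$.

Put $\phi_n=\|x_n\|^2-\|x^*\|^2$. Taking squared norms in (4.2) and using $2\langle x_n,v_n\rangle\le\phi_{n+1}-\phi_n$, we get

$$\Pi_n^2\|v_n\|^2\le\Pi_{n-1}^2\|v_{n-1}\|^2+W_n(\phi_{n+1}-\phi_n),\qquad W_n=\frac{\Pi_n^2\delta_n}{1+\varepsilon_n}.$$

Here $W_n\le Kn^2$ and $|W_{n+1}-W_n|\le Kn$. Summing by parts from $m$ to $N$ gives

$$N^4\|v_N\|^2\le Km^2+KN^2\max_{m\le n\le N+1}|\phi_n|=o(N^2).$$

Since $\varepsilon_N=0$, identity (4.3) gives $\|x_N-Tx_N\|=L\sqrt N\,\|v_N\|=o(N^{-1/2})$. ∎

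Theorems 3.3 and 4.1(i) together prove (1.4).

**Remark 4.2.** By Corollary 3.4(ii), for each $a>1/2$ a single mapping satisfies $\mathcal R_N(T)\ge N^{-1/2}(\log(N+1))^{-a}$ for all $N\ge1$. Theorem 4.1(ii) shows that $a=0$ is impossible. We do not know whether $\sum_N\mathcal R_N(T)^2$ is always finite under the hypotheses of Theorem 4.1. Our examples are infinite-dimensional, and we also leave open the order of the supremum in (1.4) in a fixed finite dimension.

## References

1. C. E. Chidume and S. A. Mutangadura, An example on the Mann iteration method for Lipschitz pseudocontractions, *Proc. Amer. Math. Soc.*, **129** (2001), 2359-2363.
2. W. R. Mann, Mean value methods in iteration, *Proc. Amer. Math. Soc.*, **4** (1953), 506-510.
3. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957-961.
4. Y. Yao, V. Colao, G. Marino and H. K. Xu, Implicit and explicit algorithms for minimum-norm fixed points of pseudocontractions in Hilbert spaces, *Taiwanese J. Math.*, **16** (2012), 1489-1506.
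5. R. E. Bruck, A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space, *J. Math. Anal. Appl.*, **48** (1974), 114-126.
6. C. E. Chidume and H. Zegeye, Approximate fixed point sequences and convergence theorems for Lipschitz pseudocontractive maps, *Proc. Amer. Math. Soc.*, **132** (2004), 831-840.
7. H. Zegeye, N. Shahzad and M. A. Alghamdi, Minimum-norm fixed point of pseudocontractive mappings, *Abstr. Appl. Anal.*, **2012** (2012), Article ID 926017.
8. S. Sabach and S. Shtern, A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.*, **27** (2017), 640-660.
9. E. K. Ryu, K. Yuan and W. Yin, ODE analysis of stochastic gradient methods with optimism and anchoring for minimax problems, arXiv:1905.10899, 2019.
10. A. Surina, A. Suggala, G. Tsoukalas, A. Kovsharov, S. Shirobokov, F. J. R. Ruiz, P. Kohli and S. Chaudhuri, An improved last-iterate convergence rate for anchored gradient descent ascent, arXiv:2604.03782, 2026.
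11. Y. Cai and W. Zheng, Last-iterate convergence of anchored gradient descent, arXiv:2604.12235, 2026.
12. Z. Chen, A unifying view of anchoring via operator-side Tikhonov regularization, arXiv:2605.30905, 2026.
13. T. Yoon and E. K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, *Proc. International Conference on Machine Learning*, 2021.
14. N. Golowich, S. Pattathil, C. Daskalakis and A. Ozdaglar, Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems, *Proc. Conference on Learning Theory*, 2020.
15. K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, 1990.
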